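# Envy-Freeness and Fractional Pareto-Optimality by Parts: Tight Bounds for Additive Mixed Manna

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents with additive utilities for indivisible goods and bads that are partitioned into parts. We want an allocation that is fair and efficient on every part, and fair overall. Aleksandrov and Walsh asked whether envy-freeness by parts is compatible with Pareto-optimality of the whole allocation. We show that it is not, and require fractional Pareto-optimality (fPO) on each part instead. We then determine the best overall guarantee in two domains.

With general utilities, some allocation is fPO and envy-free up to four item additions or removals on every part, and envy-free up to $O(\sqrt n)$ such changes overall. If each part contains only pure goods or only pure bads, and all utility magnitudes lie in $[1,\rho]$ for a fixed $\rho>1$, then $O(1)$ removals per part and $O(\log n)$ removals overall suffice. Neither bound depends on the number of items or parts. Both are tight for allocations that are fPO and envy-free up to a constant number of changes on every part.

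## 1 Introduction

Items often come in parts that people assess separately, such as assets and liabilities, or the deliveries of different days. Aleksandrov and Walsh [1] introduced *envy-freeness by parts* for mixed manna. Their property EF1³ asks for envy-freeness up to one item (EF1) on the goods, on the bads and on the whole. They proved that it is always achievable, and that it is compatible with Pareto-optimality (PO) for absolute identical and ternary utilities. They left compatibility open for general utilities.

The question behind this is how much fairness by parts must be given up for efficiency. We study it for any number of parts. Two short examples show how it should be posed. First, PO of the whole allocation is incompatible with fairness on the parts up to any fixed number of items. We therefore ask for *efficiency by parts*: every part should be fractionally Pareto-optimal (fPO), as the outcome of a market is. Second, with general utilities, envy on the parts must then be measured by adding as well as removing items. Otherwise, overall envy can grow linearly with the number of parts.

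Our main results are two pairs of matching bounds for allocations that are fPO on every part.

- **General utilities.** We can guarantee four changes per part and $O(\sqrt n)$ changes overall (Theorem 1). The same allocation is proportional overall up to $O(1)$ changes, and can be drawn from an ex-ante envy-free lottery. For any fixed allowance per part, $\Omega(\sqrt n)$ changes overall may be necessary, even with only goods (Theorem 2).
- **Bounded utilities.** Suppose that each part contains only pure goods or only pure bads, with magnitudes in $[1,\rho]$ for a fixed $\rho>1$. We can guarantee $O(1)$ removals per part and $O(\log n)$ removals overall (Theorem 3). For any fixed allowance per part, $\Omega(\log n)$ may be necessary, however close $\rho$ is to $1$ (Theorem 4).

The upper bounds also hold with PO in place of fPO. The lower bounds use fPO, and we do not prove them for PO. Our results concern existence, and we make no claims about running time.

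Sections 2, 3 and 4 contain related work, preliminaries and the two examples. Sections 5 and 6 treat the two domains, and Section 7 concludes.

## 2 Related work

For a single part of goods, EF1 is compatible with PO [11] and with fPO [6]. Barman and Krishnamurthy [5] rounded a market equilibrium along a forest to obtain fPO and envy-freeness up to one addition and one removal. Freeman, Shah and Vaish [15] achieved this with an ex-ante envy-free lottery, using the sorted prefix constraints of Budish et al. [10].

For a single part of mixed manna, EF1 allocations exist [2], and fPO is compatible with proportionality up to one item [3]. PO is compatible with envy-freeness up to one addition or removal [7], whereas fPO and EF1 are incompatible [19].

For many parts, the closest work is by Cookson, Ebadian and Shah [12], whose parts are days. For goods, they guarantee EF1 on each day and proportionality up to one good overall, without efficiency. Elkind et al. [14] showed that PO is incompatible with EF1 after every day. To our knowledge, no earlier result combines fairness and efficiency on every part with an overall envy bound independent of the number of parts, for general utilities and any number of agents.

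Manurangsi and Suksompong [20] used discrepancy theory for fair division among groups, and Lemma 3 adapts their separation of large and small items. Dupré la Tour [13] proved an $\Omega(\sqrt n)$ bound for couples. There, two utility functions compete over one bundle. In our model each bundle has one owner, and the obstruction comes from efficiency. We also use bit-by-bit rounding [18] and the standard Hadamard lower bound for discrepancy.

## 3 Formal preliminaries

There are agents $[n]$, with $n\ge2$, and items $[m]$ partitioned into non-empty *parts* $P_1,\dots,P_k$. Agent $a$ has an additive utility function $u_a$ with values of any sign. An item is a *pure good* if every agent values it positively, and a *pure bad* if every agent values it negatively.

A *fractional allocation* $x$ has shares $x_{ao}\ge0$ with $\sum_a x_{ao}=1$ for each item $o$. Its *support* is the set of pairs $(a,o)$ with $x_{ao}>0$. An *allocation* $A=(A_1,\dots,A_n)$ is a fractional allocation with shares in $\{0,1\}$. For a function $f$ on items, we write $f(S)=\sum_{o\in S}f(o)$ and $f(x_a)=\sum_o f(o)x_{ao}$. For prices $p$, we let $p_t$ equal $p$ on $P_t$ and zero elsewhere.

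**Definition 1 (EF$c$).** An allocation $A$ is *envy-free up to $c$ removals* on $S\subseteq[m]$ if, for all agents $a,b$, there is a set $R$ with $|R|\le c$ and $u_a((A_a\cap S)\setminus R)\ge u_a((A_b\cap S)\setminus R)$.

**Definition 2 (EF$^\pm c$).** An allocation $A$ is *envy-free up to $c$ changes* on $S$ if, for all agents $a,b$, there are $X,Y\subseteq S$ with
$$|X\,\triangle\,(A_a\cap S)|+|Y\,\triangle\,(A_b\cap S)|\le c\qquad\text{and}\qquad u_a(X)\ge u_a(Y).$$

EF$c$ implies EF$^\pm c$. A property holds *overall* if it holds on $[m]$. When all items are pure, EF1³ means EF1 on the goods, on the bads and overall.

**Definition 3 (PO, fPO).** An allocation is *PO* on $S$ if no allocation of $S$ gives every agent at least her current utility from $S$, and some agent more. An allocation, possibly fractional, is *fPO* on $S$ if no fractional allocation of $S$ does so.

We use two simple facts.

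- **(F1)** If $x$ is fPO on $S$, then so is every $y$ whose support lies in that of $x$. Indeed, if $y'$ improves $y$, then $x+\varepsilon(y'-y)$ is feasible and improves $x$ for small $\varepsilon>0$.
- **(F2)** Suppose that $a$ holds $o\in S$, that $b$ holds $o'\in S$, and that both value both items positively. If $u_a(o')/u_a(o)>u_b(o')/u_b(o)$, the allocation is not fPO on $S$. A small exchange at an intermediate rate helps both agents.

We also use three known theorems.

**Theorem A (Bogomolnaia et al. [9]).** For additive utilities of any sign, there are a fractional allocation $x$ that is fPO, real prices $p$ and a budget $B\in\{-1,0,1\}$ such that each $x_a$ maximizes $u_a(y)$ over all non-negative vectors $y$ with $p(y)\le B$.

**Theorem B (Guo, Fang and Lu [16]; see also [17]).** Every finite family of vectors of Euclidean norm at most $1$ has a signed sum whose coordinates are all at most $3\sqrt{2\pi}$ in absolute value.

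**Theorem C (Banaszczyk [4]).** Let $K$ be a closed convex set of standard Gaussian measure greater than $1/2$. Every finite family of vectors of Euclidean norm at most $1/5$ has a signed sum in $K$.

Theorem B is the recent resolution of the Komlós conjecture. Only Theorem 1 depends on it.

## 4 Further motivation

Ann and Ben share two concert tickets and two cleaning shifts. Ann values a ticket at $2$ and a shift at $-1$. Ben values them at $1$ and $-2$. EF1³ gives each of them one ticket and one shift. Yet both gain if Ben hands his ticket and his shift to Ann. Thus EF1³ and PO are incompatible, which answers the question in [1]. Allowing more items to change does not help.

**Proposition 1.** *For every integer $c\ge1$, there is a problem with two agents, one part of pure goods and one part of pure bads, in which no allocation is PO overall and EF$^\pm c$ on both parts.*

*Proof.* Take $c+1$ tickets and $c+1$ shifts. In a PO allocation, Ben holds no ticket or no shift. In the first case, his envy on the tickets is $c+1$. In the second, Ann's envy on the shifts is $c+1$. Each change reduces this envy by at most $1$. □

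Overall efficiency demands trades between parts, which fairness by parts forbids. We therefore require efficiency on each part. The next result, which amplifies an example in [15], explains why we also allow additions.

**Proposition 2.** *For all integers $c,k\ge1$, there is a problem with two agents and $k$ parts of pure goods in which every allocation that is fPO and EF$c$ on each part is EF$^\pm C$ overall only if $C\ge k/2$.*

*Proof.* Each part has $s=c+1$ small goods, worth $1$ to both agents. It also has one large good, worth $2s$ to agent 1 and $3s$ to agent 2. If agent 1 holds the large good, then by (F2) she holds the whole part, violating EF$c$. Hence agent 2 holds every large good. The overall envy of agent 1 is at least $ks$, and each change reduces it by at most $2s$. □

## 5 General additive utilities

Once additions are allowed, the dependence on the number of parts disappears.

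**Theorem 1.** *Consider any partition and any additive utilities, with $\tau\le n$ distinct utility functions. There is a lottery that is envy-free in expectation on every part, such that each allocation $A$ in its support is:*

1. *fPO and EF$^\pm4$ on every part;*
2. *EF$^\pm C$ overall, for $C=54\sqrt\tau+56$;*
3. *proportional overall up to $55$ changes: for each $a$, some $X$ with $|X\triangle A_a|\le55$ satisfies $u_a(X)\ge u_a([m])/n$.*

We round a competitive division of each part, coordinating the rounding across parts. The key is to use moves that each affect at most three agents.

### 5.1 Rounding by parts

Fix a fractional allocation $x$ and real prices $p$.

**Lemma 1.** *Without enlarging the support of $x$ or changing any $p_t(x_a)$, we can arrange the following. Each item has a* host *among its holders, and in each part each agent has a share of at most one item that she does not host.*

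*Proof.* Choose $x$ with minimal support subject to the two conditions. An item of price zero then has a single holder. Suppose that the bipartite support graph of a part has a cycle. Move an amount $\varepsilon/p(o)$ of each item $o$ on the cycle from the preceding agent to the next one. No spending changes, and increasing $\varepsilon$ until a share vanishes contradicts minimality.

The graph is therefore a forest. Root each tree at an agent, and let the parent of each item be its host. □

We call the other holders of an item its *guests*. Let $\sigma(o)=1$ if $p(o)\ge0$, and $\sigma(o)=-1$ otherwise. In each part, fix an order of the items hosted by each agent, by non-increasing $|p(o)|$.

Let $y$ be a fractional allocation with support in that of $x$, whose shares are multiples of $2^{-\ell}$ for some $\ell\ge1$. Call $(a,o)$ *odd* if $2^\ell y_{ao}$ is odd. Each item has an even number of odd entries. We link the odd entries in two ways.

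- For each item, pair its odd entries arbitrarily.
- For each agent and part, list her odd host entries in the fixed order. Pair the first with the second, the third with the fourth, and so on.

An item pair contains at most one host entry. Hence each connected component is one item pair, or two item pairs joined at a common host.

For each component, define a *direction* $d$ with values $\pm1$ on its entries and $0$ elsewhere. We require opposite values of $d_{ao}$ within each item pair, and opposite values of $\sigma(o)d_{ao}$ within each host pair. This is possible because the component is a path.

**Algorithm 1** (Round by Parts, with precision $L$)

1. Round every guest share of $x$ down to a multiple of $2^{-L}$, and give the remainder to the host. Call the result $y^L$, and set $y\gets y^L$.
2. For $\ell=L,\dots,1$: form the directions, choose a sign $\chi_d$ for each, and set $y\gets y+2^{-\ell}\sum_d\chi_d d$.
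3. Return $y$.

Round $\ell$ changes each odd share by $\pm2^{-\ell}$ and preserves item totals. It therefore produces a fractional allocation whose shares are multiples of $2^{-(\ell-1)}$. For any choice of signs, the output is an allocation with support in that of $x$.

**Lemma 2.** *In each round, the following hold.*

1. *Each direction lies in one part. It has at most two non-zero entries for one agent, and at most one for each of two other agents.*
2. *If $Q$ is an initial segment of the items hosted by $a$ in a part, then $\sum_d\big|\sum_{o\in Q}\sigma(o)d_{ao}\big|\le1$.*
3. *For each $a$ and $t$, we have $\sum_d|p_t(d_a)|\le2\max_{o\in P_t}|p(o)|$.*

*Proof.* The first claim follows from the shape of the components and Lemma 1. For the second, host pairs inside $Q$ cancel, leaving at most one entry.

For the third, let $q_1\ge q_2\ge\cdots$ be the absolute prices of the odd host entries of $a$ in $P_t$. They contribute $(q_1-q_2)+(q_3-q_4)+\cdots\le q_1$, including any unpaired last entry. At most one guest entry remains. □

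**Passing to the limit.** Our estimates compare the output with $y^L$. They are non-strict inequalities, continuous in $y^L$, with constants independent of $L$. Since $y^L\to x$, any allocation returned for infinitely many $L$ satisfies them with $x$ in place of $y^L$. If the signs are random, we take a convergent subsequence of the output distributions. Every allocation in the support of the limit then satisfies the estimates. We therefore state them directly for $x$.

### 5.2 The upper bound

The next lemma turns two linear estimates into a bound on changes, whatever the range of the utilities.

**Lemma 3.** *Let $S$ be a finite set, $f:S\to\mathbb R$, $z\in[0,1]^S$ and $D>0$. There are $g,h:S\to[-1,1]$ with disjoint supports and the following property. If $Z\subseteq S$ satisfies*
$$|g(Z)-g(z)|\le D\quad\text{and}\quad|h(Z)-h(z)|\le D,$$
*then some $Y\subseteq S$ with $|Y\triangle Z|\le2D+1$ satisfies $f(Y)\le f(z)$.*

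*Proof.* For each $o$ with $f(o)<0$, replace $f(o)$ by $-f(o)$, $z_o$ by $1-z_o$, and membership by non-membership. This preserves $f(Y)-f(z)$ and $|Y\triangle Z|$, and only changes signs in $g$ and $h$. We may thus assume $f\ge0$.

Sort $S$ by non-increasing $f$. Let $T$ be the shortest initial segment with $\sum_{o\in T}z_o\ge D$, or $T=S$ if there is none. Let $g$ be the indicator of $T$, and put $Y=Z\setminus T$. Then
$$|Y\triangle Z|=g(Z)\le g(z)+D\le2D+1.$$

If $f$ vanishes outside $T$, take $h=0$, and note that $f(Y)=0\le f(z)$. Otherwise, let $\theta=\min_{o\in T}f(o)>0$. Let $h=f/\theta$ outside $T$ and $h=0$ on $T$. Then
$$f(Y)=\theta h(Z)\le\sum_{o\notin T}f(o)z_o+\theta D\le f(z).\qquad\square$$

*Proof of Theorem 1.* Apply Theorem A to each part, obtaining $x$, $p$ and budgets $B_t$. By linear programming duality, there are $\alpha_{at}\ge0$ such that, for $o\in P_t$,
$$u_a(o)\le\alpha_{at}p(o),\quad\text{with equality if }x_{ao}>0.\tag{1}$$
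Complementary slackness also gives
$$\alpha_{at}p_t(x_b)\le\alpha_{at}B_t=\alpha_{at}p_t(x_a)\quad\text{for all }b.\tag{2}$$
Agents with the same utility function solve the same program, so we give them the same multipliers. Apply Lemma 1, which preserves (1) and (2).

Write $\bar u_a(o)=\alpha_{at}p(o)$ for $o\in P_t$, and $S_b=\{o:x_{bo}>0\}$. By (1) and (2), $x$ is envy-free on every part. By (F1), every output of Algorithm 1 is fPO on every part.

*Choice of signs.* For each agent $b$, apply Lemma 3 with $S=S_b$ and $z=x_b$ to the following functions:

- each of the at most $\tau$ functions $\bar u_a$, with $D=27\sqrt\tau$;
- the function $-\bar u_b$, with $D=27$.

This gives linear forms $g(y_b)$ and $h(y_b)$ in $y$. Divide the forms of the first kind by $\sqrt\tau$, and collect all forms in a vector $\Phi(y)$.

Each pair $g,h$ has disjoint supports. Hence the coefficients of a single share $y_{bo}$ have squared norm at most $\tau/\tau+1=2$. Different agents use disjoint coordinates of $\Phi$. By Lemma 2(1), every direction satisfies
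$$\|\Phi(d)\|_2^2\le(2\sqrt2)^2+2+2=12.$$
Theorem B gives signs with $\|\sum_d\chi_d\Phi(d)\|_\infty\le3\sqrt{24\pi}<27$.

In each round, we use these signs or their negatives, with probability $1/2$ each. The limiting lottery has mean $x$, so it is envy-free in expectation on every part. Since $\sum_{\ell\ge1}2^{-\ell}=1$, each allocation $A$ in its support satisfies
$$\|\Phi(A)-\Phi(x)\|_\infty\le27.$$

*Fairness overall.* Fix agents $a,b$. Lemma 3 gives $X\subseteq S_a$ within $55$ changes of $A_a$, with $\bar u_a(X)\ge\bar u_a(x_a)$. It also gives $Y\subseteq S_b$ within $54\sqrt\tau+1$ changes of $A_b$, with $\bar u_a(Y)\le\bar u_a(x_b)$. By (1) and (2),
$$u_a(X)=\bar u_a(X)\ge\bar u_a(x_a)\ge\bar u_a(x_b)\ge\bar u_a(Y)\ge u_a(Y).\tag{3}$$
This proves claim 2. Claim 3 follows because $\bar u_a(x_a)=u_a(x_a)\ge u_a([m])/n$, as $x$ is envy-free.

*Fairness on a part.* Fix $b$ and $t$. For $o\in S_b\cap P_t$, define
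$$(\xi_o,\mu_o)=\begin{cases}(\mathbf 1[o\in A_b],\;x_{bo})&\text{if }\sigma(o)=1,\\(\mathbf 1[o\notin A_b],\;1-x_{bo})&\text{if }\sigma(o)=-1.\end{cases}$$
Then $p_t(A_b)-p_t(x_b)=\sum_o|p(o)|(\xi_o-\mu_o)$. By Lemma 2(2), every prefix sum of $\xi_o-\mu_o$ over the hosted items lies in $[-1,1]$.

Flip the first hosted item with $\xi_o=1$, if there is one. All prefix sums become non-positive. Since $|p(o)|$ is non-increasing, summation by parts shows that the hosted items now contribute at most $0$. Also set $\xi_o=0$ on the guest item, if there is one.

Thus at most two changes within $S_b\cap P_t$ bring the price of $A_b\cap P_t$ to at most $p_t(x_b)$. Symmetrically, at most two changes bring it to at least $p_t(x_b)$. Apply the first statement to $b$ and the second to $a$. The chain (3), restricted to $P_t$, proves EF$^\pm4$. □

### 5.3 A matching lower bound

One might hope to reduce overall envy by tolerating more envy on the parts. No fixed tolerance improves the order of the bound.

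**Theorem 2.** *Let $c\ge1$ be an integer, $k$ a power of two, and $n\ge2k+4$. There is a problem with $n$ agents, $k$ parts and at most $2k+4$ distinct non-negative utility functions, in which every allocation that is fPO and EF$^\pm c$ on each part is EF$^\pm C$ overall only if*
$$C\ge(\sqrt k-12)/20.$$

In the construction, efficiency forces two bundles to differ in every part. It also confines many observers to small goods. A further agent, who values only small goods, prevents the observers from being compensated.

*Proof.* Let $N=20(c+2)$ and $\delta=1/(3kc)$. Each part contains:

- $5N/2$ *large* goods of size $1$;
- one *half* good of size $1/2$;
- *small* goods of size $\delta$, with total size $(n-5/2)N$.

Let $\varepsilon=1/(4Z)$, where $Z$ is the total size of all goods. Let $h_1,\dots,h_k\in\{-1,1\}^k$ be the orthogonal rows of a Hadamard matrix.

Agents $5,\dots,n$ are *observers*. Each has a weight vector $w$ of the form $2\cdot\mathbf 1\pm h_r$, and all $2k$ such vectors occur. The utilities in $P_t$ are as follows.

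| agent | large | half | small |
|---|---|---|---|
| 1 | $1$ | $(1+\varepsilon)/2$ | $(1-2\varepsilon)\delta$ |
| 2 | $1$ | $1/2$ | $(1-2\varepsilon)\delta$ |
| 3 | $1$ | $1/2$ | $(1-\varepsilon)\delta$ |
| 4 | $0$ | $0$ | $\delta$ |
| observer | $w_t$ | $w_t/2$ | $w_t\delta$ |

For agents 1, 2 and 3, the utility of any set differs from its size by at most $1/2$.

Consider an allocation that is fPO and EF$^\pm c$ on each part. Let $e_{at}$ be the size of $A_a\cap P_t$. For $a\ne4$, fairness gives $e_{at}\ge\max_b e_{bt}-c-1$. The part has size $nN+1/2$, and $n\ge6$. Therefore
$$e_{at}\ge N-c-1\quad(a\neq4),\qquad\max_b e_{bt}\le\frac{nN+1/2}{n-1}+c+1<\frac{5N}4.\tag{4}$$
By efficiency, agent 4 holds only small goods. We establish three more facts about each part.

*Agents 1 and 2 hold no small good.* Otherwise, by (F2), neither agent 3 nor an observer holds a large good. Agents 1 and 2 then hold all $5N/2$ large goods, contradicting (4).

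*No observer holds a large good.* Otherwise, by (F2), agents 1, 2 and 3 hold no small good. Their total size is then at most $5N/2+1/2<3(N-c-1)$, contradicting (4).

*Agent 1 holds the half good.* By the first fact and (4), she holds a large good. Her ratio of half to large exceeds that of every other possible holder, so (F2) applies.

Hence $|e_{1t}-e_{2t}|\ge1/2$ for every $t$. Moreover, each observer $a$ holds only small goods, so fairness for agent 4 gives $e_{at}\le e_{4t}+c\delta$.

Now suppose that the allocation is EF$^\pm C$ overall, and let $b\in\{1,2\}$. An observer with vector $w$ values every item at most $3$. Her comparison with $b$ gives
$$w\cdot(e_b-e_4)\le3C+3kc\delta=3C+1.$$
The comparison of $b$ with agent 4 gives $\mathbf 1\cdot(e_4-e_b)\le C+1$. Add twice this inequality to the previous one, for both $w=2\cdot\mathbf 1\pm h_r$. We obtain $|h_r\cdot(e_b-e_4)|\le5C+3$, and so
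$$|h_r\cdot(e_1-e_2)|\le10C+6\quad\text{for every }r.$$
By orthogonality,
$$\sum_r\big(h_r\cdot(e_1-e_2)\big)^2=k\|e_1-e_2\|_2^2\ge k^2/4.$$
Thus $10C+6\ge\sqrt k/2$. □

Taking the largest admissible $k$ gives our first tight bound.

**Corollary 1.** *Fix $c\ge4$. With general additive utilities and any number of parts, the least $C$ for which EF$^\pm C$ overall can always be combined with fPO and EF$^\pm c$ on every part is $\Theta(\sqrt n)$.*

## 6 Bounded additive utilities

Theorem 2 uses items of very different values. We call a problem *$\rho$-bounded* if each part contains only pure goods or only pure bads, and $1\le|u_a(o)|\le\rho$ for all $a$ and $o$.

In such a problem, envy at most $D$ implies EF$\lceil D\rceil$. Indeed, while $a$ envies $b$, there is a good in $b$'s bundle or a bad in $a$'s bundle. Removing it reduces the envy by at least $1$.

### 6.1 The upper bound

**Theorem 3.** *For each $\rho\ge1$ there is a constant $K_\rho$ such that every $\rho$-bounded problem has an allocation that is fPO and EF$\lceil9\rho^2\rceil$ on every part, and EF$\lceil K_\rho\log n\rceil$ overall.*

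We let each agent spend slightly more in the parts where spending is worth more to her. This creates a margin against envy that is quadratic in a distance between agents. The corresponding rounding error is only linear in that distance.

Let $s_t=\min\{1,|P_t|/n\}$ and $\eta=1/(4\rho^2)$. For multipliers $\alpha_{at}\in[1,2\rho]$, define
$$p(o)=\max_a\frac{u_a(o)}{\alpha_{at}}\quad(o\in P_t),\qquad r_a=\Big(\frac{\sum_ts_t\alpha_{at}^2}{\sum_ts_t}\Big)^{1/2},\qquad\beta_{at}=\frac{\alpha_{at}}{r_a}.$$
Then $1/(2\rho)\le|p(o)|\le\rho$, $\,1\le r_a\le2\rho$ and $0<\beta_{at}\le2\rho$. Also, $\sum_ts_t\beta_{at}^2$ is the same for every agent.

**Lemma 4.** *There are such multipliers and a fractional allocation $x$ satisfying (1), for which $z_{at}=p_t(x_a)-\eta s_t\beta_{at}$ does not depend on $a$.*

*Proof.* Let $\bar z_t$ be the average of $z_{at}$ over the agents. Map $(\alpha,x)$ to the set of pairs $(\alpha',x')$ such that:

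- $x'$ assigns each item only to agents attaining the maximum that defines its price under $\alpha$;
- $\alpha'$ maximizes $\sum_{a,t}\alpha'_{at}(z_{at}-\bar z_t)$ over $[1,2\rho]^{n\times k}$.

This correspondence has a compact convex domain, non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which satisfies (1).

Suppose that $z_{at}>\bar z_t>z_{bt}$ at this point. Then $\alpha_{at}=2\rho$ and $\alpha_{bt}=1$.

If $P_t$ contains goods, then $a$ receives nothing from it and all its prices are at least $1$. Hence $z_{at}<0<s_t-2\rho\eta s_t\le\bar z_t$, a contradiction.

If $P_t$ contains bads, then $b$ receives nothing from it and all its prices are at most $-1/(2\rho)$. Hence $z_{bt}\ge-s_t/(2\rho)\ge\bar z_t$, again a contradiction. □

*Proof of Theorem 3.* Take $x$ from Lemma 4 and apply Lemma 1. Every output $A$ of Algorithm 1 maximizes $\sum_au_a(A_a\cap P_t)/\alpha_{at}$, even among fractional allocations. It is therefore fPO on every part.

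*Fairness on a part.* Lemma 4 and Lemma 2(3) give
$$|p_t(x_a)-p_t(x_b)|\le\frac{s_t}{2\rho},\qquad|p_t(A_b)-p_t(x_b)|\le2\rho.\tag{5}$$
By (1), envy on a part is at most $2\rho\,(1/(2\rho)+4\rho)\le9\rho^2$.

*The margin.* For distinct agents $a,b$, put $\gamma_t=\beta_{at}-\beta_{bt}$ and $V_{ab}=\sum_ts_t\gamma_t^2$. Define the linear forms
$$O_a(y)=\sum_t\beta_{at}p_t(y_a),\qquad G_{ab}(y)=\sum_t\gamma_tp_t(y_b).$$
By (1),
$$u_a(A_b)-u_a(A_a)\le r_a\big(G_{ab}(A)+O_b(A)-O_a(A)\big).\tag{6}$$
By Lemma 4 and the equality of the weighted norms of $\beta_a$ and $\beta_b$,
$$G_{ab}(x)+O_b(x)-O_a(x)=\eta\sum_ts_t\beta_{at}(\beta_{bt}-\beta_{at})=-\frac\eta2V_{ab}.\tag{7}$$

To handle parts with fewer than $n$ items, we also track
$$W_{ab}(y)=\sum_{t:\,s_t=1}\gamma_t^2+\sum_{t:\,s_t<1}\gamma_t^2\,|p_t(y_b)|.$$
This is affine in $y$, because prices have one sign in each part. If $s_t<1$, the average absolute spending in $P_t$ is at most $\rho s_t$. By (5), $|p_t(x_b)|\le2\rho s_t$. Hence $W_{ab}(x)\le2\rho V_{ab}$.

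*Choice of signs.* Consider round $\ell$, with current point $y$. Let $F$ be $G_{ab}$ or the linear part of $W_{ab}$. In both cases $F(y)=\sum_tc_tp_t(y_b)$ with $|c_t|\le2\rho|\gamma_t|$.

Let $T$ be the set of parts in which $b$ has an odd entry. For $t\in T$ we have $|p_t(y_b)|\ge2^{-\ell}/(2\rho)$. By Lemma 2,
$$\sum_dF(d)^2\le4\rho^2\sum_{t\in T}c_t^2\le16\rho^4\sum_{t\in T}\gamma_t^2\le32\rho^5\,2^\ell\,W_{ab}(y).\tag{8}$$

For each direction $d$, form a vector consisting of $(O_1(d),\dots,O_n(d))$ followed by the unit vector indexed by $d$. Its norm is at most $8\rho^2+1\le9\rho^2$.

Put $\lambda=\sqrt{2\ln(12n^2)}$. Let $K$ consist of the points $(v,\chi)$ satisfying
$$|v_a|\le\lambda\ \text{ for all }a,\qquad\Big|\sum_d\chi_dF(d)\Big|\le\lambda\Big(\sum_dF(d)^2\Big)^{1/2}\ \text{ for all the forms }F.$$
There are fewer than $3n^2$ constraints. A standard Gaussian vector violates each with probability at most $2e^{-\lambda^2/2}$, so $K$ has measure greater than $1/2$. Theorem C gives signs whose signed sum lies in $45\rho^2K$, and we use these signs.

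Each $O_a$ then changes by at most $45\rho^2\lambda2^{-\ell}$. By (8), each of $G_{ab}$ and $W_{ab}$ changes by at most
$$\kappa\lambda\,2^{-\ell/2}\sqrt{W_{ab}(y)},\qquad\text{where }\kappa=255\rho^5.$$

*Fairness overall.* In round $\ell$, the quantity $\sqrt{W_{ab}}$ grows by at most $\kappa\lambda2^{-\ell/2}/2$. Since $\sum_{\ell\ge1}2^{-\ell/2}<3$, it never exceeds its initial value by more than $2\kappa\lambda$. Summing over the rounds and passing to the limit gives
$$|O_a(A)-O_a(x)|\le45\rho^2\lambda,\qquad|G_{ab}(A)-G_{ab}(x)|\le3\kappa\lambda\big(\sqrt{2\rho V_{ab}}+2\kappa\lambda\big).$$
By (6) and (7),
$$\frac{u_a(A_b)-u_a(A_a)}{r_a}\le-\frac\eta2V_{ab}+3\kappa\lambda\sqrt{2\rho V_{ab}}+6\kappa^2\lambda^2+90\rho^2\lambda.$$
The first two terms sum to at most $9\rho\kappa^2\lambda^2/\eta$. As $r_a\le2\rho$ and $\lambda^2=O(\log n)$, the theorem follows. □

### 6.2 A matching lower bound

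The logarithm is necessary even when all utilities are almost equal. The proof uses the convexity of the value of the best bundle, as a function of the weights placed on the parts.

**Theorem 4.** *Let $\rho>1$, and let $M\ge2$ be an integer with $(1+2/M)^2\le\rho$. Let $c,k\ge1$ be integers and $n\ge2(24cM+1)^k$. There is a $\rho$-bounded problem with $n$ agents and $k$ parts of pure goods, in which every allocation that is fPO and EF$^\pm c$ on each part is EF$^\pm C$ overall only if*
$$C\ge\frac{k}{192\,cM^3}-\frac12.$$

*Proof.* Put $\theta=1/M$, $\delta=\theta^2/(12c)$ and $\varepsilon=\theta/k$. The grid
$$\Gamma=\{1,1+\delta,\dots,1+2\theta\}^k$$
has $(24cM+1)^k$ points. For each $w\in\Gamma$, create one *plain* and one *marked* agent with weight vector $w$. Any remaining agents are copies of plain agents.

Let $N=3c+2n+1$. Each part contains $Nn$ *unit* goods of size $1$. It also contains one *special* good of size $1+\theta$ for each marked agent.

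An agent with vector $w$ values a good in $P_t$ at $w_t$ times its size. The only exception is her own special good, which she values at $w_t(1+\theta+\varepsilon)$. All utilities lie between $1$ and $(1+2\theta)^2\le\min\{\rho,4\}$.

Consider an allocation with the stated properties, and let $e_{at}$ be the size of $A_a\cap P_t$. Fairness on the parts gives
$$|e_{at}-e_{bt}|\le2c+\varepsilon\le3c.\tag{9}$$
Thus $e_{at}\ge N-3c>2n$, so every agent holds a unit good in every part. By (F2), each special good goes to its own marked agent. The two agents $a,a'$ created for a grid point therefore satisfy
$$|e_{at}-e_{a't}|\ge\theta\quad\text{for every }t.\tag{10}$$

Define $H(w)=\max_b\,w\cdot(e_b-e_1)$ and $D=4C+2$. Overall fairness implies that every agent $a$ with vector $w$ satisfies
$$w\cdot(e_a-e_1)\ge H(w)-D.\tag{11}$$

Let $w\in\Gamma$ maximize
$$H(w)-\frac{3c}\theta\,\big\|w-(1+\theta)\mathbf 1\big\|_2^2.$$
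No coordinate of $w$ is on the boundary of the grid. Indeed, moving such a coordinate inward by $\delta$ lowers $H$ by at most $3c\delta$, by (9). It lowers the subtracted term by $3c\delta(2-\delta/\theta)>3c\delta$.

Let $a,a'$ be the two agents created for $w$, and let $\xi_t$ be the sign of $e_{at}-e_{a't}$. Both $w+\delta\xi$ and $w-\delta\xi$ lie in $\Gamma$. Bound $H$ from below using agent $a$ at the first point and agent $a'$ at the second. By (10) and (11),
$$H(w+\delta\xi)+H(w-\delta\xi)-2H(w)\ge\delta\theta k-2D.$$
By the maximality of $w$, the left side is at most $2(3c/\theta)\delta^2k=\delta\theta k/2$. Hence
$$4C+2=D\ge\frac{\delta\theta k}4=\frac{k}{48\,cM^3}.\qquad\square$$

**Corollary 2.** *Fix $\rho>1$ and $c\ge\lceil9\rho^2\rceil$. In $\rho$-bounded problems with any number of parts, the least $C$ for which EF$C$ overall can always be combined with fPO and EF$c$ on every part is $\Theta(\log n)$.*

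In the problems of Theorem 4, any two of our three requirements can be met with a single removal.

- Applying [6] to each part gives fPO and EF1 on every part.
- Applying [6] to all items gives fPO on every part and EF1 overall.
- Split each part into groups of $n$ goods and possibly one smaller last group, with all special goods in the first group. Biswas and Barman [8] give an allocation that is EF1 overall and assigns each agent at most one good per group. It is EF1 on every part, since each agent's good from one group is worth at least any good in the next.

The logarithmic loss thus arises only when all three requirements are imposed together.

## 7 Conclusions

We showed that envy-freeness by parts is incompatible with overall Pareto-optimality. With fPO on each part instead, we determined the optimal order of overall envy in two domains. Table 1 summarizes the results.

**Table 1.** Worst-case guarantees, with $c$ and $\rho>1$ fixed. The last two rows allow any number of parts.

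| utilities | efficiency | on every part | overall |
|---|---|---|---|
| general | PO overall | EF$^\pm c$ | impossible already on the parts (Prop. 1) |
| general | fPO by parts | EF$c$ | at least $k/2$ changes (Prop. 2) |
| general | fPO by parts | EF$^\pm c$, $c\ge4$ | $\Theta(\sqrt n)$ changes (Thms. 1, 2) |
| $\rho$-bounded | fPO by parts | EF$c$, $c\ge\lceil9\rho^2\rceil$ | $\Theta(\log n)$ removals (Thms. 3, 4) |

We leave two questions open. Does ordinary PO on every part permit an overall guarantee independent of $n$? Can the four changes per part in Theorem 1 be reduced while keeping $O(\sqrt n)$ overall? Our results also do not decide the question from [12] of whether, without efficiency, EF1 on every part and EF1 overall are always compatible.

## References

1. Aleksandrov, M., Walsh, T.: Two algorithms for additive and fair division of mixed manna. arXiv:2007.04129 (2020)
2. Aziz, H., Caragiannis, I., Igarashi, A., Walsh, T.: Fair allocation of indivisible goods and chores. IJCAI (2019)
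3. Aziz, H., Moulin, H., Sandomirskiy, F.: A polynomial-time algorithm for computing a Pareto optimal and almost proportional allocation. Operations Research Letters 48 (2020)
4. Banaszczyk, W.: Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. Random Structures & Algorithms 12 (1998)
5. Barman, S., Krishnamurthy, S.K.: On the proximity of markets with integral equilibria. AAAI (2019)
6. Barman, S., Krishnamurthy, S.K., Vaish, R.: Finding fair and efficient allocations. EC (2018)
7. Barman, S., Verma, P.: Introspectively envy-free and efficient allocation of indivisible mixed manna. arXiv preprint (2025)
8. Biswas, A., Barman, S.: Fair division under cardinality constraints. IJCAI (2018)
9. Bogomolnaia, A., Moulin, H., Sandomirskiy, F., Yanovskaya, E.: Competitive division of a mixed manna. Econometrica 85 (2017)
10. Budish, E., Che, Y.-K., Kojima, F., Milgrom, P.: Designing random allocation mechanisms: theory and applications. American Economic Review 103 (2013)
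11. Caragiannis, I., Kurokawa, D., Moulin, H., Procaccia, A.D., Shah, N., Wang, J.: The unreasonable fairness of maximum Nash welfare. EC (2016)
12. Cookson, B., Ebadian, S., Shah, N.: Temporal fair division. arXiv:2410.23416 (2024)
13. Dupré la Tour, M.: Bad news for couples: bounds for fair division of indivisible items among groups. arXiv:2601.01012 (2026)
14. Elkind, E., Lam, A., Latifian, M., Neoh, T.Y., Teh, N.: Temporal fair division of indivisible items. AAMAS (2025)
15. Freeman, R., Shah, N., Vaish, R.: Best of both worlds: ex-ante and ex-post fairness in resource allocation. EC (2020)
16. Guo, S., Fang, E.X., Lu, J.: Vector balancing via directional total variation. arXiv:2609.11189 (2026)
17. Karingula, S.R., Lovett, S.: An elementary proof of the Komlós conjecture. arXiv:2609.20979 (2026)
18. Lovász, L., Spencer, J., Vesztergombi, K.: Discrepancy of set-systems and matrices. European Journal of Combinatorics 7 (1986)
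19. Mackenzie, S., Suzuki, M.: When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811 (2026)
20. Manurangsi, P., Suksompong, W.: Almost envy-freeness for groups: improved bounds via discrepancy theory. Theoretical Computer Science 930 (2022)
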